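\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.35cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Chord Surrogates: Minimax-Optimal Finite-Horizon Objectives between Reinforcement Learning and Maximum Likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which surrogate objective should Reinforcement Learning with Verifiable Rewards (RLVR) use, given a metric, a rollout budget and a finite horizon? RL2ML compares objectives at equal update length, but only for one step. This paper solves the worst-case problem for a whole training run, in models with log-concave success probabilities and nonnegative transfer between prompts. Let all initial success probabilities be at least $\pmin$, and put $\Lambda=\log(1/(k\pmin))$. With $N$ rollouts per prompt, matching the pass@$k$ of every parameter within distance $R$ to a fixed small accuracy takes total update length
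\[
\Theta\Bigl(R\sqrt{\log\Lambda+1/(N\pmin\Lambda^2)}\Bigr).
\]
One explicit objective attains this bound. No schedule of nonnegative success-count weights improves on it, even with full knowledge of the model. With unlimited rollouts, the optimal objective is obtained from chords of the metric in log-probability. For pass@1 its weight is $\int_0^1p^{-\gamma}d\gamma$, the average of the entire path from reinforcement learning to maximum likelihood. Every single point of that path has exponentially larger overhead. When the metric is unknown, maximum likelihood is the unique minimax objective in the high-accuracy limit.
\end{abstract}

\section{Introduction}
Let $p:=p_\theta(x)$ be the probability that a model answers prompt $x$ correctly. Group-based RLVR methods follow, in expectation, the direction $\E_x[w(p)\nabla_\theta p]$ for some weight $w$ \cite{davis,thram}. Ordinary reinforcement learning (RL) has $w=1$. Maximum likelihood (ML) has $w=1/p$, and MaxRL \cite{maxrl} approximates it with finitely many rollouts. RL2ML \cite{rl2ml} gives unbiased estimators for truncations of every power $p^{-\gamma}$.

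The question behind RL2ML is which weight to use when the horizon is finite and the metric is specified. That paper points out that a fair comparison must give every objective the same update length, since a larger weight otherwise acts as a larger learning rate. It then selects $\gamma$ by the gain from one calibrated step. This leaves open how far the resulting run is from the best use of the horizon, and whether a power is the right kind of weight.

We answer both questions in the minimax sense. A run of total length $R$ ends within distance $R$ of its start, so the best parameter in that ball is an upper bound for every training method. The \emph{horizon cost} of a surrogate is the worst-case value of $(T/R)^2$, where $T$ is the length it needs to come within $\eps$ of that parameter. Table~\ref{tab} lists the costs for pass@1.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
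Training rule & Horizon cost\\
\midrule
RL, or unpenalized one-step selection of $\gamma$ & $\Theta(e^L/L^2)$\\
ML & $\Theta(L)$\\
RL2ML with the best fixed $\gamma$ and $N$ & $\Omega(L/\log L)$\\
Chord surrogate, $w(p)=\int_0^1p^{-\gamma}d\gamma$ & $\Theta(\log L)$\\
Best schedule of nonnegative $N$-rollout tables & $\Theta(\log L+e^L/(NL^2))$\\
\bottomrule
\end{tabular}
\caption{Costs for pass@1 at fixed accuracy $\eps\le1/20$, with $L=\log(1/\pmin)$.}
\label{tab}
\end{table}

The paper makes four contributions. First, it proves a guarantee for calibrated training against every comparator, with no assumption that all prompts can be solved. Second, it derives the optimal surrogate for a class of metrics that includes every pass@$k$, with leading constants that match up to a factor $1-\eps$. Third, it determines the optimal cost for every rollout budget and attains it with a closed-form unbiased estimator. This is the main result, Theorem~\ref{thm:main}. Fourth, it computes the cost exponent of every $\gamma$ and characterizes ML as the best objective for an unknown metric.

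Section~\ref{sec:pre} sets up the model. Section~\ref{sec:chord} constructs the optimal objectives, and Section~\ref{sec:gamma} returns to the choice of $\gamma$. Sections~\ref{sec:rel} and~\ref{sec:con} discuss earlier work and scope. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Definitions}
There are finitely many prompts $x$, with probabilities $\rho_x>0$. Write $z_x(\theta):=\log p_\theta(x)\le0$, where $\theta$ lies in a Euclidean space of any dimension. Fix $\pmin=e^{-L}$ with $L>0$. The letters $c,C$ denote positive absolute constants.

\begin{definition}[Admissible model]
A model with initial parameter $\theta_0$ is admissible if:
\begin{enumerate}[label=(A\arabic*)]
\item each $z_x$ is concave and has a locally Lipschitz gradient;
\item $\langle\nabla z_x(\theta),\nabla z_{x'}(\theta)\rangle\ge0$ for all $x,x',\theta$;
\item $z_x(\theta_0)\ge-L$ for all $x$.
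\end{enumerate}
\end{definition}

Condition (A2) relaxes the assumption in \cite{rl2ml} that different prompts have orthogonal gradients. Condition (A1) is an additional assumption. Some global condition is needed for a multi-step result, because $p_\theta$ could otherwise be flat near $\theta_0$. It holds for log-linear autoregressive policies with one correct response per prompt. The sensitivities of different prompts may differ arbitrarily.

We express functions of $p$ in the coordinate $z=\log p$. A \emph{metric} is a nondecreasing $C^2$ function $v$ on $[-L,0]$, and $V(\theta):=\sum_x\rho_xv(z_x(\theta))$. The metric pass@$k$ and its derivative in $z$ are
\[
v_k(z)=1-(1-p)^k,\qquad h_k(z)=kp(1-p)^{k-1}\le1 .
\]
A metric is \emph{regular} if $v'$ is positive and log-concave on $(-L,0)$. Examples are pass@$k$, the probability of at least $j$ successes in $k$ attempts, and $\log(p+\tau)$.

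\subsection{\texorpdfstring{$K$}{K}-only Estimators and the Mean Update Scale}
Draw $N$ rollouts for a prompt. Let $K$ count the successes, and let $\bar S_K$ be the average of their score functions. A \emph{table} $(\alpha_K)_{K=1}^N$ defines the estimator $\alpha_K\bar S_K$, with $\alpha_0=0$. For $K\ge1$ we have $\E[\bar S_K\mid K]=\nabla z_x$ \cite{maxrl,rl2ml}. The expected update is therefore
\[
D_a(\theta):=\sum_x\rho_x\,a(z_x)\nabla z_x,\qquad
a(z)=\sum_{K=1}^N\alpha_K\binom NKp^K(1-p)^{N-K}=p\,w(p).
\]
Let $\cA_N$ be the set of functions $a$ arising from nonzero tables with all $\alpha_K\ge0$. An advantage rule $A(r,K)$ has the same mean as the table $\alpha_K=\frac KN(A(1,K)-A(0,K-1))$. Thus $\cA_N$ also covers the on-policy mean updates of RLOO and GRPO. RL2ML corresponds to
\[
\alpha_K^{(\gamma,N)}=\frac{\Gamma(N+\gamma)\Gamma(K+1)}{\Gamma(N+1)\Gamma(K+\gamma)},\qquad
a_{\gamma,N}(z)=p\sum_{j=0}^{N-1}\frac{(\gamma)_j}{j!}(1-p)^j,
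\]
where $\gamma\ge0$ and $(\gamma)_j$ is the rising factorial.

More generally, a \emph{scale} is any Lipschitz function $a$ on $[-L,0]$ that is positive on $[-L,0)$. ML is the scale $a\equiv1$. Put $\Phi(a):=\int_{-L}^0a(z)\,dz$.

\subsection{Calibrated Training and Horizon Cost}
The calibrated update of \cite{rl2ml} moves a fixed distance along $D_a$. We study its small-step limit, which is the curve
\begin{equation}\label{eq:flow}
\dot\theta(t)=D_a(\theta(t)),\qquad\theta(0)=\theta_0,
\end{equation}
measured by arc length. A value \emph{at horizon $T$} is taken when the arc length first reaches $T$. If it never does, we take the limit as $t\to\infty$. This limit exists because every $z_x$ is nondecreasing by (A2). For a comparator $\theta^*$, put $R:=\|\theta^*-\theta_0\|$ and $z_x^*:=z_x(\theta^*)$. The \emph{regret} is $V(\theta^*)$ minus the value of $V$ at horizon $T$.

\begin{definition}[Horizon cost]
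$\HH_\eps(a,v)$ is the supremum of $(T/R)^2$ over all admissible models, comparators and horizons for which the regret exceeds $\eps$.

A schedule from a set $\cA$ of scales is a run $\dot\theta=D_{a_t}(\theta)$ with $a_t\in\cA$. The cost $\HH^{\rm sch}_\eps(\cA,v)$ is the same supremum, restricted to the cases in which every schedule from $\cA$ has regret above $\eps$.
\end{definition}

Thus $\HH^{\rm sch}_\eps(\cA,v)\le\HH_\eps(a,v)$ for each $a\in\cA$. A lower bound on $\HH^{\rm sch}_\eps$ applies to all adaptive controllers, including those that know the model and the comparator.

\section{Chord Surrogates}\label{sec:chord}

\subsection{The Chord Objective}
Direct optimization of $v$ uses the scale $v'$, the slope of the tangent. On a hard prompt this slope is tiny even when a large gain is within reach. We replace it by the slope of the steepest chord to the right:
\begin{equation}\label{eq:chord}
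m_v(z):=\sup_{z<y\le0}\frac{v(y)-v(z)}{y-z},\qquad I(v):=\int_{-L}^0m_v(z)\,dz,
\end{equation}
with $m_v(0):=v'(0)$. Since $m_v(z)=\max_{0\le s\le1}\int_0^1v'((1-s\tau)z)\,d\tau$, this function is Lipschitz. It is a scale whenever $v$ is regular. For pass@1 the steepest chord ends at $y=0$, which gives the weight
\begin{equation}\label{eq:avg}
w(p)=\frac{1-p}{p\log(1/p)}=\int_0^1p^{-\gamma}\,d\gamma .
\end{equation}

\begin{theorem}[Finite-horizon guarantee]\label{thm:upper}
Suppose $m_v\le\kappa a$. For every admissible model and comparator, the values at horizon $T$ satisfy
\[
\sum_x\rho_x\bigl(v(z_x^*)-v(z_x)\bigr)_+\le\frac{\kappa\,\Phi(a)R^2}{2T^2}.
\]
In particular, $\HH_\eps(a,v)\le\kappa\Phi(a)/(2\eps)$.
\end{theorem}

See Appendix~\ref{app:upper}. The left side does not let gains on some prompts offset losses on others. The choice $a=m_v$ minimizes $\kappa\Phi(a)$. The next theorem shows that it also minimizes the true cost, asymptotically and up to a factor $1-\eps$.

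\subsection{Minimax Optimality}
\begin{theorem}[Optimal surrogate for a regular metric]\label{thm:opt}
Let $v$ be regular with $v(-L)=0$ and $v(0)=1$. For $0<\eps<1$ and $0<\delta\le(1-\eps)/3$,
\[
\frac{1-\eps-2\delta}{2(\eps+2\delta)}\Bigl(I(v)-\log\frac{25}\delta\Bigr)
\le\inf_a\HH_\eps(a,v)\le\HH_\eps(m_v,v)\le\frac{I(v)}{2\eps},
\]
where the infimum is over all scales.
\end{theorem}

\begin{corollary}[Pass@$k$]\label{cor:passk}
Fix $0<\eps<1$ and let $\Lambda:=\log(1/(k\pmin))\to\infty$. Uniformly in $k$,
\[
(1-\eps-o(1))\frac{\log\Lambda}{2\eps}\le\inf_a\HH_\eps(a,v_k)\le\frac{2+\log\Lambda}{2\eps}.
\]
\end{corollary}

Both are proved in Appendix~\ref{app:opt}. The optimal scale depends on neither the horizon nor the prompt distribution. The lower bound uses two orthogonal prompts, so it holds in the separable setting of \cite{rl2ml}. It reflects two opposing risks. Too little weight delays a hard prompt that could be solved. Too much weight spends the horizon on a hard prompt that responds too slowly.

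\subsection{Finite-Rollout Objective and Unbiased Estimator}
Given $k$, $N$ and $\pmin$, put $M:=\min\{N,\lfloor1/\pmin\rfloor\}$ and define
\begin{equation}\label{eq:obj}
\mathcal J^{\rm ch}_{k,N}:=v_{\min(k,N)}+\sum_{j=k}^M\frac{v_j}{j\log(ej/k)}+\frac{v_M}{M\pmin\Lambda^2}=:\sum_{j=1}^Nc_jv_j .
\end{equation}
The middle sum is empty if $M<k$. MaxRL gives pass@$j$ the coefficient $1/j$. Here that coefficient is damped by a logarithm, and the last term supports prompts too hard for the rollout budget. The corresponding table is
\begin{equation}\label{eq:table}
\alpha^{\rm ch}_K:=\sum_{j=1}^Nc_j\,\frac{K\binom{N-K}{j-1}}{\binom Nj}.
\end{equation}
The fraction is the probability that a random $j$-subset of the group contains exactly one success, and its mean is $h_j$. So $\alpha^{\rm ch}_K\bar S_K$ is exactly unbiased for $\nabla\mathcal J^{\rm ch}_{k,N}$, and its scale is $a^{\rm ch}_{k,N}=\sum_jc_jh_j\in\cA_N$.

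\begin{theorem}[Optimal horizon cost at every rollout budget]\label{thm:main}
Let $k,N\ge1$, $\Lambda\ge3$ and $0<\eps\le1/20$. Put
\[
\Psi:=\log\Lambda+\frac1{N\pmin\Lambda^2}.
\]
Then
\[
c\,\Psi\le\HH^{\rm sch}_\eps(\cA_N,v_k)\le\HH_\eps(a^{\rm ch}_{k,N},v_k)\le\frac{C\Psi}\eps .
\]
The lower bound $c\log\Lambda$ also holds for schedules from the set of all scales.
\end{theorem}

Appendices~\ref{app:mainup} and~\ref{app:mainlow} contain the proof. At fixed accuracy, adapting the table during training can therefore improve the worst case by at most a constant factor. Moreover, order $1/(\pmin\Lambda^2\log\Lambda)$ rollouts are necessary and sufficient to come within a constant factor of unlimited rollouts. Below that threshold, the required horizon scales as $N^{-1/2}$.

\subsection{Estimator Variance and Negative Transfer}
The guarantee extends to sampled updates whose noise is charged to the horizon.

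\begin{proposition}[Sampled updates]\label{prop:noise}
In the setting of Theorem~\ref{thm:main}, suppose the score of a successful rollout has mean squared norm at most $G^2$, for all $x$ and $\theta$. Let $\hat g_i$ average $\alpha^{\rm ch}_K\bar S_K$ over $B$ independent groups drawn at $\theta_i$, with prompts drawn from $\rho$. Put $\nu:=G\max_K\alpha^{\rm ch}_K/\sqrt B$ and
\[
\theta_{i+1}=\theta_i+\frac Tn\,\frac{\hat g_i}{\sqrt{\|\E[\hat g_i\mid\theta_i]\|^2+\nu^2}},\qquad 0\le i<n .
\]
Each step has root-mean-square length at most $T/n$. As $n\to\infty$, $\theta_n$ converges in probability to a point whose regret against every comparator is at most
\[
C\,\Psi R^2\Bigl(\frac1{T^2}+\frac G{T\sqrt B}\Bigr).
\]
\end{proposition}

Condition (A2) can be dropped when the comparator is accurate.

\begin{proposition}[Arbitrary interference]\label{prop:interf}
Assume only (A1) and (A3), with $L\ge1$, and use the weight \eqref{eq:avg} on all of $(0,1]$. Over the first $T$ units of arc length, the infimum of the pass@1 error is at most
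\[
\sum_x\rho_x\log\frac1{p_{\theta^*}(x)}+\frac{(1+\log L)R^2}{2T^2}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:ext}.

\section{Finite-Horizon Cost of \texorpdfstring{$\gamma$}{gamma}}\label{sec:gamma}

\subsection{The RL2ML Family and Its Selection Rule}
Without its variance penalty, the rule of \cite{rl2ml} chooses $\gamma$ to maximize $\langle\nabla V,D_{a_{\gamma,N}}\rangle/\|D_{a_{\gamma,N}}\|$ at the current parameter.

\begin{theorem}[Cost of power weights]\label{thm:gamma}
Fix $0<\eps\le1/20$. Implied constants may depend on $\eps$.
\begin{enumerate}[label=(\roman*)]
\item For pass@1 and $L\ge3$, this rule has cost $\Theta(e^L/L^2)$, for every $N$ and every candidate interval containing $0$.
\item For large $L$, $\HH_\eps(a_{\gamma,N},v_1)\ge cL/\log L$ for all $\gamma\ge0$ and $N\ge1$. ML has cost $\Theta(L)$.
\item Fix $k\ge1$, $\gamma\ge0$ and $\lambda>0$, and let $\pmin=N^{-\lambda}$. As $N\to\infty$,
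\[
\frac{\log\HH_\eps(a_{\gamma,N},v_k)}{\log N}\longrightarrow
\begin{cases}\lambda|\gamma-1|,&\lambda\le1,\\(\gamma-1)_++(\lambda-\gamma)_+,&\lambda\ge1.\end{cases}
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:gamma}. The exponent in (iii) is minimal exactly when $1\le\gamma\le\max(1,\lambda)$. The subcritical--supercritical boundary of \cite{rl2ml} thus has a consequence for the whole run. Every fixed $\gamma<1$ loses a power of $N$. A fixed $\gamma>1$ avoids such a loss exactly when $\pmin\le N^{-\gamma}$.

\subsection{Maximum Likelihood for an Unknown Metric}
As in \cite{rl2ml}, now let the metric depend on the prompt. Define $\HH^{\rm all}_\eps(a)$ by also taking the supremum over all $V=\sum_x\rho_x\tilde v_x(p_\theta(x))$, where each $\tilde v_x:[0,1]\to[0,1]$ is concave and nondecreasing.

\begin{theorem}[Unique optimality of maximum likelihood]\label{thm:ml}
ML satisfies $\HH^{\rm all}_\eps(1)\le L/(4\eps)$ for all $\eps>0$. Every scale satisfies
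\[
\liminf_{\eps\to0}\ \eps\,\HH^{\rm all}_\eps(a)\ge L/4,
\]
and the inequality is strict unless $a$ is constant.
\end{theorem}

Appendix~\ref{app:ml} has the proof. For pass@1, knowing the metric in advance reduces the optimal cost from order $L$ to order $\log L$.

\section{Related Work}\label{sec:rel}

\paragraph{Objectives for binary-reward RL.}
Davis and Recht \cite{davis} and Thrampoulidis et al.\ \cite{thram} identify the objectives induced by advantage rules. Walder and Karkhanis \cite{pkpo} give unbiased pass@$k$ gradients. The expansion of an objective in pass@$j$ terms comes from MaxRL \cite{maxrl}, and the update scale and calibration come from RL2ML \cite{rl2ml}. The MaxRL experiments find that direct optimization of pass@$k$ can lose to MaxRL on pass@$k$ itself. Theorem~\ref{thm:main} gives a worst-case counterpart. Since $h_k\in\cA_k$, direct optimization costs at least $ce^\Lambda/\Lambda^2$, however many rollouts estimate its gradient. MaxRL with $N\ge1/\pmin$ costs $O(L/\eps)$ by Theorem~\ref{thm:upper}.

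\paragraph{Training dynamics of prompt weights.}
Lin and Ie \cite{lin} prove gradient-flow escape times of order $p_0^{-(1-\gamma)}$ for $\gamma<1$ and $\log(1/p_0)$ for $\gamma=1$, starting from success probability $p_0$. As they note, all weights trace the same curve on a single example. Calibration removes that difference in speed, whereas the separations proved here remain after calibration. Heckel et al.\ \cite{heckel} optimize a weight for the time to reach a target success probability under an update budget. Our criterion is instead a worst case over populations of prompts that compete for one horizon. Barakat et al.\ \cite{barakat} and He et al.\ \cite{he} study failures caused by conflicting prompt gradients, which (A2) excludes.

\paragraph{Optimization tools.}
Sypherd et al.\ \cite{sypherd} analyze normalized gradient descent for the power family in the logistic model. The condition $m_v\le\kappa a$ plays the role of quasar-convexity \cite{hinder}, and $m_v$ is the one-sided Hardy--Littlewood maximal function of $v'$. Our projection argument follows the theory of invariant convex sets for monotone flows \cite{brezis}. The factor $1/4$ in Theorem~\ref{thm:ml} parallels the tight rate for convex gradient descent \cite{drori}. The quadratic example in Appendix~\ref{app:mainlow} adapts the path-length lower bound of Gupta et al.\ \cite{gupta}.

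\section{Conclusion}\label{sec:con}
In admissible models, the finite-horizon choice of surrogate has an explicit minimax answer. A known regular metric calls for its chord scale, and an unknown metric calls for maximum likelihood. For pass@$k$ with $N$ rollouts, the fixed objective \eqref{eq:obj} matches the best schedule of nonnegative tables up to a factor depending only on the accuracy.

These are worst-case results, and they do not rank objectives on a particular model. Deep networks need not satisfy (A1) or (A2). The two sides of Theorem~\ref{thm:main} differ by a factor of order $1/\eps$, and its rollout term is proved only for nonnegative tables. Sampled updates are treated in the small-step limit, without a rate in the step size.

\appendix
\section{Proofs and Derivations}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a comparator and let $\mathcal K:=\{\theta:z_x(\theta)\ge z_x^*\text{ for all }x\}$. This set is closed and convex, and it contains $\theta^*$. Let $\pi(t)$ be the projection of $\theta(t)$ onto $\mathcal K$. For a set $\mathcal B$ of prompts, write
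\[
r:=\|\theta-\pi\|,\qquad\Delta_x:=(z_x^*-z_x)_+,\qquad g_{\mathcal B}:=\sum_{x\in\mathcal B}\rho_x\nabla z_x .
\]

\begin{lemma}\label{lem:basic}
Along \eqref{eq:flow}, the arc length up to time $t$ is at most $\sqrt{t\Phi(a)}$, and
\begin{equation}\label{eq:dist}
\frac d{dt}r^2\le-2\sum_x\rho_xa(z_x)\Delta_x,\qquad
r\,\|g_{\mathcal B}\|\ge\sum_{x\in\mathcal B}\rho_x\Delta_x .
\end{equation}
Consequently $r\le R$ and $\int_0^\infty\sum_x\rho_xa(z_x)\Delta_x\,dt\le R^2/2$.
\end{lemma}

\paragraph{Proof.}
The objective $\sum_x\rho_x\int_{-L}^{z_x}a$ has time derivative $\|\dot\theta\|^2$ and increases by at most $\Phi(a)$. Hence $\int_0^t\|\dot\theta\|^2\le\Phi(a)$. Cauchy--Schwarz gives the length bound, which also shows that the flow exists for all time.

We claim that
\begin{equation}\label{eq:key}
\langle\nabla z_x(\theta),\pi-\theta\rangle\ge\Delta_x .
\end{equation}
By concavity, the left side is at least $z_x(\pi)-z_x(\theta)\ge z_x^*-z_x(\theta)$. It remains to show that it is nonnegative. By (A2), the solution of $\dot\xi=\nabla z_x(\xi)$ with $\xi(0)=\pi$ stays in $\mathcal K$. The projection inequality gives $\langle\xi(s)-\pi,\pi-\theta\rangle\ge0$ for small $s>0$. Hence $\langle\nabla z_x(\pi),\pi-\theta\rangle\ge0$. Concavity gives $\langle\nabla z_x(\theta)-\nabla z_x(\pi),\pi-\theta\rangle\ge0$, and \eqref{eq:key} follows.

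Since $\frac d{dt}r^2=2\langle\theta-\pi,\dot\theta\rangle$, both parts of \eqref{eq:dist} follow by summing \eqref{eq:key}. Finally, $r(0)\le R$. \qed

\paragraph{Proof of the theorem.}
The shortfall $E(t):=\sum_x\rho_x(v(z_x^*)-v(z_x))_+$ is nonincreasing. By \eqref{eq:chord}, it is at most $\kappa\sum_x\rho_xa(z_x)\Delta_x$. Therefore $tE(t)\le\kappa R^2/2$. If horizon $T$ is reached at time $t$, then $1/t\le\Phi(a)/T^2$, which gives the claim. If it is never reached, the limiting shortfall is zero. \qed

The last step applies to any bound of this form:
\begin{equation}\label{eq:convert}
E(t)\le C_0R^2/t\ \text{ for all models, comparators and }t\quad\Longrightarrow\quad\HH_\eps(a,v)\le C_0\Phi(a)/\eps .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:opt} and Corollary~\ref{cor:passk}}\label{app:opt}
In the lower bounds we specify a concave log-probability on a compact interval, where it is negative and has positive slope. We extend it linearly to the left. To the right we extend it by a function $-\beta_1e^{-\beta_2\theta}$ with matching value and slope. The extension satisfies (A1), and a policy with two responses realizes it.

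\begin{lemma}[Two prompts]\label{lem:two}
Let $a$ be a scale and $u:=1/a$. Let $-L\le z_0<z_1<z^*<0$, $-L\le y_0<y_1<0$ and $0<\rho<1$. Let $b$ be positive, Lipschitz and nondecreasing on $[y_0,y_1]$. There is an admissible model with two orthogonal prompts of masses $\rho$ and $1-\rho$ such that:
\begin{enumerate}[label=(\roman*)]
\item a comparator at distance $R=1$ has log-probabilities $(z^*,y_0)$;
\item training has log-probabilities $(z_1,y_1)$ at a horizon $T$ with
\[
T^2\ge\frac{1-\rho}\rho\cdot\frac{\int_{z_0}^{z_1}u}{(z^*-z_0)^2}\cdot\frac{\bigl(\int_{y_0}^{y_1}b\bigr)^2}{\int_{y_0}^{y_1}b^2u}.
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
Start at the origin of $\mathbb R^2$ and take $\theta^*=(1,0)$. The first prompt has log-probability $z_0+(z^*-z_0)\theta_1$ on $[0,1]$. It reaches $z_1$ at time
\[
t=\frac{\int_{z_0}^{z_1}u}{\rho(z^*-z_0)^2}.
\]
The second has log-probability $f(\theta_2)$, where $f(0)=y_0$ and $f'=\sigma/b(f)$ for a constant $\sigma>0$. This function is concave because $b$ is nondecreasing. The second prompt reaches $y_1$ at time $\int b^2u/((1-\rho)\sigma^2)$, when $\theta_2=\int b/\sigma$. Choose $\sigma$ so that this time equals $t$, and use $T\ge\theta_2$. \qed

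\paragraph{The size of $I(v)$.}
Let $v$ be regular with values in $[0,1]$. Let $h=v'$ attain its maximum $\bar h$ at $z_c$. Then $v$ is convex to the left of $z_c$ and concave to the right. From a point $z<z_c$, a chord ending before $z_c$ is no steeper than the chord ending at $z_c$. Hence
\begin{equation}\label{eq:m}
m_v(z)\le\min\Bigl\{\bar h,\frac1{z_c-z}\Bigr\}\quad(z<z_c),\qquad m_v(z)=h(z)\quad(z\ge z_c).
\end{equation}
Integration gives
\begin{equation}\label{eq:I}
I(v)\le2+\log_+\bigl((z_c+L)\bar h\bigr).
\end{equation}

\paragraph{Proof of the theorem.}
The upper bound is Theorem~\ref{thm:upper} with $\kappa=1$. For the lower bound, define $y_\pm$ by $v(y_-)=\delta$ and $v(y_+)=1-\delta$. Put
\[
\omega:=y_+-y_-,\qquad X:=y_++L,\qquad\ell:=\log(X/\omega)>0 .
\]
We first compare $\ell$ with $I(v)$. The function $h\circ v^{-1}$ is concave on $[0,1]$, because its derivative is $(h'/h)\circ v^{-1}$. Thus $h\ge\delta\bar h$ on $[y_-,y_+]$, and $\bar h\le1/(\delta\omega)$. If $z_c>y_+$, then $h\ge(1-2\delta)/\omega$ on $[y_+,z_c]$, so $z_c-y_+\le\delta\omega/(1-2\delta)\le\omega$. In all cases $z_c+L\le2X$, and \eqref{eq:I} gives
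\begin{equation}\label{eq:ell}
\ell\ge I(v)-2-\log(2/\delta).
\end{equation}

Now fix a scale $a$. For $s\in[\omega,X]$ put $U(s):=\int_{y_+-s}^{y_-}u$. Let $A$ be the maximum of $U(s)/s^2$, attained at $s_0>\omega$. Take $b(z)=1/(y_+-z)$ on $[-L,y_-]$. Then $\int b=\ell$, and integration by parts gives
\[
\int_{-L}^{y_-}b^2u=\frac{U(X)}{X^2}+2\int_\omega^X\frac{U(s)}{s^3}\,ds\le A(1+2\ell).
\]
Apply Lemma~\ref{lem:two} with $(z_0,z_1,z^*)=(y_+-s_0,y_-,y_+)$, $(y_0,y_1)=(-L,y_-)$ and $\rho=\eps+2\delta$. The regret is $\rho(1-\delta)-\delta>\eps$, and
\[
T^2\ge\frac{1-\rho}\rho\cdot\frac{\ell^2}{1+2\ell}\ge\frac{1-\rho}{2\rho}\Bigl(\ell-\frac12\Bigr).
\]
The claim follows from \eqref{eq:ell} and $2e^{5/2}<25$. \qed

\paragraph{Proof of the corollary.}
For pass@$k$, call $d:=\log(1/(kp))$ the \emph{depth} of a prompt. Then $d\le\Lambda$, both $v_k$ and $h_k$ are at most $e^{-d}$, and $h_k$ is maximal at depth $0$. By \eqref{eq:I}, $I(v_k)\le2+\log\Lambda$ for $\Lambda\ge1$. This gives the upper bound.

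For $d\ge1$, the chord ending at probability $\min(1,d/k)$ has slope at least $(1-2e^{-d})/(d+\log d)$. Hence $I(v_k)\ge\log\Lambda-C$. The range of $v_k$ on $[-L,0]$ has length between $1-e^{-\Lambda}$ and $1$. Rescale it to $[0,1]$ and apply Theorem~\ref{thm:opt} with $\delta=1/\log\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:mainup}
\paragraph{Statement to be proved.}
For $a=a^{\rm ch}_{k,N}$ and $v=v_k$,
\begin{equation}\label{eq:goal}
\Phi(a)\le\sum_jc_j\le C\Psi,\qquad E(t)\le CR^2/t .
\end{equation}
By \eqref{eq:convert}, these imply the upper bound.

\paragraph{Proof.}
We have $\Phi(a)\le\sum_jc_j$ because $0\le v_j\le1$. The middle coefficients in \eqref{eq:obj} sum to at most $1+\log(1+\Lambda)$. The last coefficient is at most $1/(N\pmin\Lambda^2)+2/\Lambda^2$. This proves the first part of \eqref{eq:goal}.

\emph{Step 1: lower bounds on $a$.} We use $h_j\ge jp/e$ for $p\le1/j$.
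\begin{enumerate}[label=(\alph*)]
\item If $p<1/M$, the last term of \eqref{eq:obj} gives $a\ge e^{\Lambda-d}/(e\Lambda^2)$.
\item If $1/M\le p<1/k$, put $n=\lfloor1/p\rfloor\in[k,M]$. Since $\log(ej/k)\le1+d$ for $j\le n$,
\[
a\ge\frac{kp}e+\frac{(n-k+1)p}{e(1+d)}\ge\frac1{e(1+d)}.
\]
\item If $p\ge\max(1/M,1/k)$, then $a\ge h_{\min(k,N)}\ge h_k$. Indeed, if $k>N$ then $M=N$, and $h_{j+1}\le h_j$ for $j\ge N$ because $p\ge1/N$.
\end{enumerate}
By \eqref{eq:m}, $m_v\le\min\{1,2/(1+d)\}$ for $d>0$ and $m_v=h_k\le1$ for $d\le0$. Since $\Lambda^2e^{-\Lambda/2}$ is bounded, (a)--(c) give $m_v\le Ca$ at all depths $d\le\Lambda/2$. Let $\bar z$ be the point of depth $\Lambda/2$. Cases (a) and (b) also give
\begin{equation}\label{eq:deep}
a\ge\frac1{e\Lambda^2}\ \text{ on }[-L,\bar z],\qquad
W:=\int_{-L}^{\bar z}\frac{dz}{a(z)}\le\frac{e\Lambda(1+\Lambda)}2+e\Lambda^2\le2e\Lambda^2 .
\end{equation}

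\emph{Step 2: prompts controlled by chords.} Let $\mathcal B_t$ consist of the prompts whose depth exceeds $\Lambda/2$ at time $t$ and is below $\Lambda/4$ under the comparator. Its mass $\mu(t)$ is nonincreasing. Every $x\notin\mathcal B_t$ satisfies
\begin{equation}\label{eq:shallow}
(v(z_x^*)-v(z_x))_+\le Ca(z_x)\Delta_x .
\end{equation}
At current depth at most $\Lambda/2$, this follows from Step 1. Otherwise the comparator's depth is at least $\Lambda/4$. The left side is then at most $e^{-\Lambda/4}\Delta_x$, and \eqref{eq:deep} applies.

\emph{Step 3: the remaining prompts.} Put $G_{xx'}=\langle\nabla z_x,\nabla z_{x'}\rangle\ge0$. Symmetry and the inequality $s+1/s\ge2$ give
\[
\sum_{x\in\mathcal B_t}\rho_x\frac{\dot z_x}{a(z_x)}
\ge\sum_{x,x'\in\mathcal B_t}\rho_x\rho_{x'}G_{xx'}\frac{a(z_{x'})}{a(z_x)}
\ge\|g_{\mathcal B_t}\|^2\ge\Bigl(\frac{\Lambda\mu}{4R}\Bigr)^2 .
\]
The last step uses \eqref{eq:dist} and $\Delta_x\ge\Lambda/4$ on $\mathcal B_t$. Define
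\[
Y(t):=\sum_{x\in\mathcal B_t}\rho_x\int_{z_x}^{\bar z}\frac{dz}{a(z)}\le W\mu(t).
\]
Each term vanishes when its prompt leaves $\mathcal B_t$, so $Y$ is absolutely continuous. With $\sigma=\Lambda/(4R)$, we have shown that $\dot Y\le-\sigma^2\mu^2\le-\sigma^2Y^2/W^2$ almost everywhere. Hence $Y(t)\le W^2/(\sigma^2t)$. It follows that
\[
\frac t2\sigma^2\mu(t)^2\le Y(t/2)\le\frac{2W^2}{\sigma^2t},\qquad\text{so}\qquad
\mu(t)\le\frac{2W}{\sigma^2t}\le\frac{64eR^2}t .
\]

Finally, average $E$ over $[t/2,t]$. By \eqref{eq:shallow} and Lemma~\ref{lem:basic}, $E(t)\le CR^2/t+\mu(t/2)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:mainlow}
It suffices to treat $\eps=1/20$. The value of $v_k$ at depth $1$ exceeds its value at any depth $d\ge2$ by at least
\begin{equation}\label{eq:gap}
1-e^{-1/e}-e^{-2}>0.17 .
\end{equation}

\paragraph{The term $\log\Lambda$.}
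With one prompt, every schedule follows the gradient curve of $z$. First let the depth fall linearly from $3$ to $1$ over a unit distance. At $T=1/2$, \eqref{eq:gap} shows that the cost is at least $1/4$.

Next suppose $n:=\lfloor\log_4(\Lambda/e^4)\rfloor\ge1$. On $\mathbb R^n$, let the depth be
\[
d(\theta)=1+\frac12\sum_{i=1}^n\lambda_i(1-\theta_i)^2,\qquad\lambda_i=2e^44^{i-1}.
\]
Start at the origin, where $d\le e^44^n\le\Lambda$. The comparator $(1,\dots,1)$ has depth $1$ and $R=\sqrt n$. The gradient curve is $\theta_i(s)=1-e^{-\lambda_is}$, and its depth is at least $2$ for $s\le2/\lambda_1$. The intervals $[1/(2\lambda_i),2/\lambda_i]$ have disjoint interiors. On the $i$th interval, coordinate $i$ moves by $e^{-1/2}-e^{-2}>0.47$. So the regret exceeds $0.17$ at $T=0.47n$, and the cost is at least $n/5$.

Together, these examples give the bound $c\log\Lambda$ for schedules of arbitrary scales.

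\begin{lemma}[Comparison of two levels]\label{lem:sched}
Let $z_0\ge-L$ have depth $d\ge3$, and let $y_0\in[-L,-1]$. Suppose that $a(y)\ge Qa(z)$ for all $a\in\cA$, $z\in[z_0,z_0+1]$ and $y\in[y_0,y_0+1/20]$, where $Q>0$. Then $\HH^{\rm sch}_{1/20}(\cA,v_k)\ge Q/(21d^2)$.
\end{lemma}

\paragraph{Proof.}
Put $T^2=Q/(21d^2)$. Take two prompts of equal mass, with log-probabilities $z_0+(d-1)\theta_1$ on $[0,1]$ and $y_0+\theta_2/(20T)$ on $[0,T]$. Start at the origin and take $\theta^*=(1,0)$.

Up to horizon $T$ we have $\theta_2\le T$. As long as the first log-probability has gained at most $1$, every schedule satisfies $\dot\theta_1\le(20Td/Q)\dot\theta_2$. That gain is therefore at most $20T^2d^2/Q<1$, and the first prompt stays at depth at least $2$. The second prompt gains at most $1/20$ in $v_k$, because $h_k\le1$. By \eqref{eq:gap}, the regret exceeds $(0.17-0.05)/2>1/20$. \qed

\paragraph{The rollout term.}
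If $N\pmin>e^{-2}$, this term is smaller than $\log\Lambda$, so assume $N\pmin\le e^{-2}$. For $p\le q\le1/N$ with $q<1$, and for $1\le K\le N$,
\[
\frac{p^K(1-p)^{N-K}}{q^K(1-q)^{N-K}}\le\frac pq\,(1-q)^{-(N-1)}\le\frac{ep}q .
\]
Since all $\alpha_K\ge0$, Lemma~\ref{lem:sched} applies to $\cA_N$ with $z_0=-L$, $y_0=-1-\log N$ and $Q=1/(e^3N\pmin)$. It gives the bound $c/(N\pmin\Lambda^2)$. The larger of the two lower bounds is at least a constant multiple of $\Psi$. \qed

\subsection{Proof of Propositions~\ref{prop:noise} and~\ref{prop:interf}}\label{app:ext}
\paragraph{Sampled updates.}
Write $a=a^{\rm ch}_{k,N}$. The conditional mean of $\hat g_i$ is $D_a(\theta_i)$, and the trace of its conditional covariance is at most $\nu^2$. This gives the step-length bound.

The recursion is the Euler scheme for $D_a/\sqrt{\|D_a\|^2+\nu^2}$, plus a martingale of total variance at most $T^2/n$. This vector field is locally Lipschitz and has norm at most $1$. By Doob's and Gr\"onwall's inequalities, $\theta_n$ converges in probability to the solution of the corresponding differential equation at time $T$. That solution is the point $\theta(t)$ of \eqref{eq:flow} for which $T=\int_0^t\sqrt{\|D_a\|^2+\nu^2}$.

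Cauchy--Schwarz gives $T^2\le t\Phi(a)+t^2\nu^2$, so $1/t\le\Phi(a)/T^2+\nu/T$. By \eqref{eq:table}, $\max_K\alpha_K^{\rm ch}\le\sum_jc_j$. The claim now follows from \eqref{eq:goal}. \qed

\paragraph{Arbitrary interference.}
Here $a(z)=(1-e^z)/|z|\le1$ and $\Phi(a)\le1+\log L$. The length bound of Lemma~\ref{lem:basic} uses only (A3) and $z_x\le0$, so it still holds. Concavity gives
\[
\frac12\frac d{dt}\|\theta-\theta^*\|^2\le-\sum_x\rho_xa(z_x)(z_x^*-z_x)\le-(1-V(\theta))+\sum_x\rho_x|z_x^*| .
\]
The average of $1-V$ over $[0,t]$ is therefore at most $\sum_x\rho_x|z_x^*|+R^2/(2t)$. Take $t=T^2/\Phi(a)$, at which time the arc length is at most $T$. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}
\paragraph{Part (i).}
For pass@1, $\nabla V=D_{a_{0,N}}$. By Cauchy--Schwarz, every maximizer of the one-step criterion has this direction, so the rule follows the RL curve. The set $\cA_1$ consists of the positive multiples of the RL scale. Apply Theorem~\ref{thm:main} with $k=N=1$.

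\paragraph{Part (ii).}
We use two properties of the coefficients $q_j(\gamma)=(\gamma)_j/j!$. For $\gamma\le1$ they are nonincreasing in $j$. Bounding the tail of the binomial series then gives
\begin{equation}\label{eq:F2}
\bigl(1-(1-p)^N\bigr)p^{1-\gamma}\le a_{\gamma,N}\le p^{1-\gamma}.
\end{equation}
For $\gamma'<\gamma$, the ratio $q_j(\gamma')/q_j(\gamma)$ is nonincreasing in $j$. The quotient $a_{\gamma',N}/a_{\gamma,N}$ is the mean of this ratio under weights proportional to $q_j(\gamma)(1-p)^j$, so it is nondecreasing in $p$. Thus
\begin{equation}\label{eq:F1}
a_{\gamma,N}(y)/a_{\gamma,N}(z)\ \text{ is nonincreasing in }\gamma\text{ whenever }z\le y .
\end{equation}

If $N<e^{L/2}$, the claim follows from Theorem~\ref{thm:main}. Otherwise put $\gamma_0=1-4\log L/L$. By \eqref{eq:F2}, $a_{\gamma_0,N}(z)\le e^{(1-\gamma_0)z}$ everywhere, and $a_{\gamma_0,N}(z)\ge\frac12e^{(1-\gamma_0)z}$ for $z\ge-L/2$.

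If $\gamma\le\gamma_0$, then by \eqref{eq:F1}, Lemma~\ref{lem:sched} applies with $z_0=-L$, $y_0=-1$ and $Q=L^4/4$ for large $L$. The cost is at least $cL^2$.

If $\gamma\ge\gamma_0$, put $\ell=L/\log L$. Apply Lemma~\ref{lem:two} with $(z_0,z_1,z^*)=(-3,-2,-1)$, $(y_0,y_1)=(-3-\ell,-3)$, $\rho=1/2$ and $b\equiv1$. The regret is at least $(e^{-1}-e^{-2}-e^{-3})/2>1/20$. By \eqref{eq:F1}, $a_{\gamma,N}(y)\ge\frac12e^{-5}a_{\gamma,N}(z)$ for $y\in[y_0,y_1]$ and $z\in[z_0,z_1]$. Hence $T^2\ge c\ell$.

For ML, the same example with $\ell=L-3$ gives cost at least $(L-3)/4$. Theorem~\ref{thm:upper} gives the matching upper bound.

\paragraph{Part (iii).}
For fixed $\gamma$, $\sum_{j<n}q_j(\gamma)=(\gamma+1)_{n-1}/(n-1)!\asymp n^\gamma$. The weight $a_{\gamma,N}/p$ is at most both $p^{-\gamma}$ and $\sum_{j<N}q_j(\gamma)$. Its first $\min(N,\lfloor1/p\rfloor)$ terms have $(1-p)^j\ge1/e$. Hence $a_{\gamma,N}\asymp p\min(N,1/p)^\gamma$, with constants depending on $\gamma$.

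At $p=N^{-s}$ this reads $a_{\gamma,N}\asymp N^{g(s)}$, where $g(s)=\gamma\min(s,1)-s$. The claimed exponent equals $\max g-\min g$ on $[0,\lambda]$. For the upper bound, use Theorem~\ref{thm:upper} with $\kappa=1/\min a$ and $\Phi(a)\le L\max a$. For the lower bound, use Lemma~\ref{lem:sched} with $z_0$ and $y_0$ within distance $3+\log k$ of the points where $g$ is minimal and maximal, respectively. Powers of $L$ are $N^{o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:ml}}\label{app:ml}
\paragraph{Upper bound.}
For $p\le q$, concavity gives $\tilde v_x(q)-\tilde v_x(p)\le1-p/q\le\log(q/p)$. So the regret is at most $F(t):=\sum_x\rho_x\Delta_x$, which is nonincreasing.

Fix $t$ with $F(t)>0$. On $[0,t]$ define $\varrho(s):=(R^2-2\int_0^sF)^{1/2}$. By \eqref{eq:dist} with $a\equiv1$, we have $\varrho\ge r>0$. Let $\mathcal B=\{x:\Delta_x>0\}$. By (A2) and \eqref{eq:dist}, almost everywhere
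\[
\dot F=-\langle g_{\mathcal B},D_a\rangle\le-\|g_{\mathcal B}\|^2\le-F^2/\varrho^2,\qquad\dot\varrho=-F/\varrho .
\]
It follows that $F/\varrho$ is nonincreasing. With $\sigma:=F(t)/\varrho(t)$, we obtain $\varrho(t)\le R-\sigma t$. Therefore
\[
F(t)\le\sigma(R-\sigma t)\le\frac{R^2}{4t}.
\]
Since $\Phi(1)=L$, the argument for \eqref{eq:convert} gives $\HH^{\rm all}_\eps(1)\le L/(4\eps)$.

\paragraph{Lower bound.}
Fix $z_0\in[-L,0)$, $y_1\in(-L,0)$ and a small $\eta>0$. Apply Lemma~\ref{lem:two} with $z_1=z_0+\eta$, $z^*=z_0+2\eta$, $y_0=-L$ and $b\equiv1$. Evaluate the first prompt by $\min(1,pe^{-z^*})$ and the second by the zero function. For small $\eps$ take $\rho=(1+\eta)\eps/(1-e^{-\eta})$, so that the regret is $(1+\eta)\eps$. Letting $\eps\to0$ and then $\eta\to0$ gives
\[
\liminf_{\eps\to0}\eps\,\HH^{\rm all}_\eps(a)\ge\frac{u(z_0)}4\cdot\frac{(y_1+L)^2}{\int_{-L}^{y_1}u}.
\]
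If $a(0)=0$, the right side is unbounded as $z_0\to0$. Otherwise let $y_1\to0$ and take the supremum over $z_0$. The bound becomes $L/4$ times the ratio of the maximum of $u$ to its mean on $[-L,0]$. Since $u$ is continuous, this ratio exceeds $1$ unless $a$ is constant. \qed

\begin{thebibliography}{99}
\bibitem{davis} D.~Davis and B.~Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
\bibitem{thram} C.~Thrampoulidis, S.~Mahdavi and W.~Deng. Advantage shaping as surrogate reward maximization: Unifying pass@K policy gradients. arXiv preprint, 2025.
\bibitem{maxrl} F.~Tajwar, G.~Zeng, Y.~Zhou, Y.~Song, D.~Arora, Y.~Jiang, J.~Schneider, R.~Salakhutdinov, H.~Feng and A.~Zanette. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.
\bibitem{rl2ml} Y.~Zheng. RL2ML: Finite-rollout surrogate objectives from reinforcement learning to maximum likelihood. arXiv:2605.30154, 2026.
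\bibitem{pkpo} C.~Walder and D.~Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. arXiv:2505.15201, 2025.
\bibitem{lin} C.-C.~Lin and E.~Ie. How fast should a model commit to supervision? Training reasoning models on the $J_Q$ loss continuum. arXiv:2604.25907, 2026.
\bibitem{heckel} R.~Heckel, M.~Soltanolkotabi and C.~Thrampoulidis. Asymmetric prompt weighting for reinforcement learning with verifiable rewards. arXiv:2602.11128, 2026.
\bibitem{barakat} A.~Barakat, S.~Chakraborty, K.~Pahwa and A.~S.~Bedi. Prompt interference in LLM post-training: Why pass@k optimization can degrade pass@1. arXiv:2602.21189, 2026.
\bibitem{he} Y.~He, K.~Li, Q.~Li and L.~Jiang. Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.
\bibitem{sypherd} T.~Sypherd, M.~Diaz, L.~Sankar and G.~Dasarathy. On the $\alpha$-loss landscape in the logistic model. arXiv:2006.12406, 2020.
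\bibitem{hinder} O.~Hinder, A.~Sidford and N.~S.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985, 2019.
\bibitem{brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{drori} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.
\bibitem{gupta} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1908.01089.
\end{thebibliography}

\end{document}
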